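# A trichotomy for the worst-case risk of regression on count explanatory variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a count explanatory variable takes $k$ distinct values in a sample, the cell means estimate the regression function with total mean squared error $k\sigma^2$. We ask how far a model can lower the factor $k$, in the worst case over designs and noise levels. For Gaussian errors and any model containing at least two functions, the minimax factor is of order $1$, $\log k$ or $k$, with constants depending on the model. Two kinds of finite configurations decide the case, and least squares attains the order. In terms of the sample size $n$, the factor is either of order $n$ or $O(\log^2 n)$; in the first two cases above, it is either of order $\log n$ or $O(\log\log n)$. The trichotomy persists, for the unsquared norm loss, when only a bound on the error variance is known. For a positive parametric start whose ratios have finite pseudo-dimension, multiplied by a correction that is constant on $D\le k$ blocks, the Gaussian factor is of order $D$ plus that of the start alone.

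*Key words:* Count regression, Heavy tails, Leverage, Local entropy, Minimax risk, Multiplicative correction, Star number.

*2020 MSC:* 62G08, 62J02, 62C20

## 1 Introduction

Consider observations

$$Y_i=m(x_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $x_i\in\mathbb N^d$ and the errors are i.i.d. with mean zero and variance $\sigma^2$. The $x_i$ are fixed, or independent of the errors and conditioned upon. Their distinct values are called *cells*. With $k$ cells, averaging the responses within each cell gives a total mean squared error of $k\sigma^2$ at the $n$ design points, whatever $m$ is.

Abdous et al. (2012), in the line of Glad (1998) for continuous variables, seek an improvement by writing

$$m(x)=r(x;\beta)\,\omega(x), \tag{2}$$

with a parametric start $r$ and a nonparametric correction $\omega$. In their expansions, estimating $\beta$ has no first-order effect, while the effect of the start on the bias may have either sign. These expansions concern a fixed function and a fixed design law. They leave two questions open. Which assumptions on $m$ guarantee a gain over the cell means, and how large is it? And what does fitting the start cost?

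Minimax risks are governed by local entropy (Le Cam, 1973; Birgé, 1983), but this does not say which orders can occur. Bounded classes of finite pseudo-dimension, that is, classes whose subgraphs form a Vapnik–Chervonenkis (VC) class, admit logarithmic bounds; see, e.g., Rakhlin et al. (2017). Gao et al. (2020) found the orders $\log\log n$ and $\log n$ for step functions, and Shen et al. (2022) found the same transition for splines. For binary classes, local entropy is controlled by the VC dimension and the star number (Hanneke and Yang, 2015; Zhivotovskiy and Hanneke, 2018).

We classify all real-valued models, without any assumption of smoothness, convexity or boundedness. In the worst case over designs and noise levels, only the orders $1$, $\log k$ and $k$ occur. The loss is always measured at the design points, and no claim is made about computation.

Section 2 states this trichotomy for Gaussian errors, followed by its counterparts for a given sample size and for errors with finite variance. Section 3 treats (2) with a blockwise constant correction. Section 4 shows that the two starts used by Abdous et al. (2012) behave very differently. The proofs are collected in Section 5.

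## 2 Count regression under an arbitrary model

A *model* $\mathcal M$ is a set of at least two real functions on a set $\mathcal X$. We have $\mathcal X=\mathbb N^d$ in mind, but any set will do. A *design* $\nu$ records the number $\nu(x)$ of observations at each $x$. Put

$$\|g\|_\nu^2=\sum_x\nu(x)g(x)^2=\sum_{i=1}^n g(x_i)^2 .$$

For Gaussian errors, define

$$R(\nu)=\sup_{\sigma>0}\ \inf_{\widehat m}\ \sup_{m\in\mathcal M}\ \sigma^{-2}\,\mathbb E\|\widehat m-m\|_\nu^2 . \tag{3}$$

The supremum over $\sigma$ is immaterial when $\mathcal M$ is closed under multiplication by positive constants.

Let $\Psi(k)$ be the supremum of $R(\nu)$ over designs with at most $k$ cells. Let $\psi(n)$ be its supremum over designs with at most $n$ observations. The cell means give $\psi(k)\le\Psi(k)\le k$.

By *least squares* we mean a measurable choice of a point nearest to $Y$ in the closure of $\{(f(x_i))_{i\le n}:f\in\mathcal M\}$. The letters $c,C$ denote positive absolute constants, with subscripts indicating any dependence. The constants in $\asymp$ and $O(\cdot)$ may depend on the model.

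### 2.1 Given number of cells

Let $0<\eta\le1/4$. Take distinct points $x_1,\dots,x_s$ and numbers $a_j\ne b_j$, and call $h_j=|b_j-a_j|$ the *heights*. A function $f$ *matches* a set $I\subset\{1,\dots,s\}$ if

$$|f(x_j)-b_j|\le\eta h_j\quad(j\in I),\qquad |f(x_j)-a_j|\le\eta h_j\quad(j\notin I).$$

The configuration is an *$\eta$-cube* of size $s$ if every $I$ is matched by a member of $\mathcal M$. It is an *$\eta$-star* if every $I$ with at most one element is matched. Every cube is a star, and both properties survive the deletion of points.

We call $\mathcal M$ *rich in cubes* if it has an $\eta$-cube of size $s$ for every $\eta$ and $s$. Richness in stars is defined in the same way.

Cubes are a scale-free variant of the gapped shattering of Jia et al. (2025). Stars are a scale-free variant of those of Hanneke and Yang (2015) and Foster et al. (2020).

**Theorem 1.** *Under Gaussian errors, every model is of exactly one of three types.*

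- *Type I: it is not rich in stars, and $\Psi(k)\asymp1$.*
- *Type II: it is rich in stars but not in cubes, and $\Psi(k)\asymp\log(2k)$.*
- *Type III: it is rich in cubes, and $0.3\,k\le\Psi(k)\le k$ for all $k$.*

*Least squares attains the stated order in each case.*

*Proof.* Section 5.2.

In particular, if $\Psi(k_0)<0.3\,k_0$ for a single $k_0$, then $\Psi(k)=O(\log k)$. No model has order $\sqrt k$, $\log^2k$ or $\log\log k$.

Finite-dimensional linear models are of type I. A model of finite pseudo-dimension is of type I or II, because a cube is shattered at its midpoints. The number of parameters does not determine the type. For example, the family $\cos(\theta x)$ on $\mathbb N$ is of type III, by a classical construction: take $x_j=L^j$ with $L$ large and even, and $\theta=\pi\sum_{j\in I}L^{-j}$.

### 2.2 Given sample size

A configuration with very unequal heights is only hard for a very unbalanced design, which needs many observations. Call a cube or star *level* if its heights are within a factor 2 of each other. Richness in level cubes or level stars is defined as before.

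For $f_0\in\mathcal M$, $t>0$ and a cell $x$, put

$$F(x)=\sup\{|f(x)-f_0(x)|:\ f\in\mathcal M,\ \|f-f_0\|_\nu\le t\},\qquad \ell(x)=\frac{\nu(x)F(x)^2}{t^2}\le1. \tag{4}$$

The *total leverage* is $\kappa(\nu)=\sup_{f_0,t}\sum_x\ell(x)$. For a linear model it is the trace of the hat matrix. In general it is a form of the capacity function of Alexander (1987) and Giné and Koltchinskii (2006). Let $\kappa_n$ be its supremum over designs with at most $n$ observations.

**Theorem 2.** *Assume Gaussian errors.*

*(i) If $\mathcal M$ is rich in level cubes, then $0.3\,n\le\psi(n)\le n$. Otherwise $\psi(n)=O(\log^2(2n))$, and some model attains this order.*

*(ii) Let $\mathcal M$ be of type I or II. Then $\psi(n)\asymp\log(2\kappa_n)$. If $\mathcal M$ is rich in level stars, then $\psi(n)\asymp\log(2n)$. Otherwise $\kappa_n=O(\log(2n))$ and $\psi(n)=O(\log\log(16n))$.*

*Proof.* Section 5.3.

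Thus the gap between $\log\log n$ and $\log n$, observed for splines, holds in the worst case over designs for every model of finite pseudo-dimension.

### 2.3 Errors with finite variance

Abdous et al. (2012) assume only a zero mean and a finite variance. For this setting, put

$$R^*(\nu)=\sup_{\sigma>0}\ \inf_{\widehat m}\ \sup_{m\in\mathcal M,\,P}\ \sigma^{-2}\big(\mathbb E\|\widehat m-m\|_\nu\big)^2,$$

where $P$ ranges over error laws with mean zero and variance at most $\sigma^2$. The estimator may use $\sigma$. Note that the expectation is now taken before squaring. Define $\Psi^*(k)$ and $\psi^*(n)$ from $R^*$ as above.

**Theorem 3.** *Let $\mathcal M$ be any model.*

*(i) If $\mathcal M$ is rich in level stars, then $\Psi^*(k)\asymp k$ and $\psi^*(n)\asymp n$.*

*(ii) Otherwise $R^*(\nu)\asymp R(\nu)$, uniformly over all designs.*

*Consequently $\Psi^*(k)$ is also of order $1$, $\log(2k)$ or $k$.*

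*Proof.* Section 5.4.

Heavy tails therefore either cost at most a constant factor on every design, or reduce the worst-case advantage over the cell means to a constant factor. Gao et al. (2020) had noticed that step functions with two and with three pieces react differently to the tails of the errors.

## 3 Semiparametric count regression

### 3.1 Known parametric start

Let $r_0$ be a known function without zeros, and let $\omega$ range over a class $\Omega$. Multiplication by $r_0$ preserves cubes and stars, so $r_0\Omega$ has the same type as $\Omega$.

For instance, the class $\{\omega:|\omega(x+1)-\omega(x)|\le L\text{ for all }x\in\mathbb N\}$ with $L>0$ contains every function bounded by $L/2$. It is of type III, and no known start changes this. A large gain from such smoothness must depend on the design and the noise level, as it does in (5) below.

### 3.2 Unknown parametric start

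Let $\mathcal X$ be infinite, and let $\mathcal R$ be a nonempty family of positive functions on it. For a partition $\Pi$ of $\mathcal X$, put

$$\mathcal M_\Pi=\{r\omega:\ r\in\mathcal R,\ \omega\text{ real and constant on each block of }\Pi\}.$$

Let $\Psi_D(k)$ and $\psi_D(n)$ be the suprema of $\Psi(k)$ and $\psi(n)$ over these models when $\Pi$ has at most $D$ blocks. The case $D=1$ is the parametric model $\mathcal M_1=\{ar:a\in\mathbb R,\ r\in\mathcal R\}$.

Our assumption bears on the ratios $r(x)/r(z)$, through which the start also enters the estimator of Abdous et al. (2012).

**Theorem 4.** *Assume Gaussian errors. Suppose that the functions $(x,z)\mapsto r(x)/r(z)$, $r\in\mathcal R$, have pseudo-dimension at most $V$, where $V\ge1$. Then $\mathcal M_1$ is of type I or II, and*

$$\Psi_D(k)\asymp D+\Psi_1(k)\quad(D\le k),\qquad \psi_D(n)\asymp D+\psi_1(n)\quad(D\le n),$$

*with constants depending only on $V$. Moreover, for any function $m$, any design of size $n$ and any $\Pi$ with at most $D$ blocks, least squares over $\mathcal M_\Pi$ satisfies*

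$$\mathbb E\|\widehat m-m\|_\nu^2\le3\inf_{f\in\mathcal M_\Pi}\|f-m\|_\nu^2+C_V\sigma^2\{D+\psi_1(n)\}. \tag{5}$$

*Proof.* Section 5.5.

The cost of the start is added to that of the correction and is not multiplied by it. Fitting the start leaves the order unchanged exactly when $\psi_1(n)=O(D)$. Neither identifiability nor a compact parameter set is needed.

The assumption holds for any start given by a finite formula in arithmetic operations, exponentials and logarithms. Indeed, every family of sets definable in the real exponential field has finite VC dimension (Wilkie, 1996; Laskowski, 1992).

## 4 Applications

Abdous et al. (2012) fit a logistic curve to mortality rates and a log-linear curve to sales. On $\mathcal X=\{1,2,\dots\}$, with unrestricted coefficients, the corresponding models are

$$\mathcal L=\Big\{\frac{a}{1+e^{-(x-\tau)/\varsigma}}:\ a,\tau\in\mathbb R,\ \varsigma\ne0\Big\},\qquad \mathcal G=\{a\,e^{bx+p\log x}:\ a,b,p\in\mathbb R\}.$$

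Both have three parameters, and both are models $\mathcal M_1$ to which Theorem 4 applies.

**Theorem 5.** *The models $\mathcal L$ and $\mathcal G$ are of type II. Their risks have the following orders as $k,n\to\infty$.*

| Model | $\Psi(k)$ | $\psi(n)$ | $\psi^*(n)$ |
|---|---|---|---|
| Logistic $\mathcal L$ | $\log k$ | $\log\log n$ | $\log\log n$ |
| Log-linear $\mathcal G$ | $\log k$ | $\log n$ | $n$ |

*Proof.* Section 5.6.

Under a variance bound alone, the logistic curve can be estimated almost at the parametric rate on every design. For the log-linear curve, no estimator has an expected root mean squared error tending to zero uniformly over curves, designs and error laws. The lower bounds use steep curves, so they do not conflict with expansions at a fixed parameter value.

## 5 Proofs

### 5.1 Auxiliary results

In this section $\nu$ may be any finitely supported nonnegative weight function. Designs are the integer-valued ones.

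A set $A\subset\mathcal M$ is *$Q$-regular* if, for some $t>0$, we have $t\le\|f-g\|_\nu\le Qt$ for all distinct $f,g\in A$. Let $H(\nu)$ be the logarithm of the largest size of a 4-regular set. Let $\bar H(M)$ be the logarithm of the largest size of an 8-regular set, over all weights supported on at most $M$ points.

If all members of $\mathcal M$ agree on the support, then $H(\nu)=\kappa(\nu)=0$ and estimation within $\mathcal M$ is trivial. Otherwise $H(\nu)\ge\log2$ and $\kappa(\nu)\ge1$.

In a subset of $\mathcal M$ of diameter at most $\Delta$, a maximal $\Delta/4$-separated set is 4-regular. This gives the following *halving property*: such a subset is covered by at most $e^{H(\nu)}$ subsets of diameter at most $\Delta/2$.

The first lemma is classical in substance (Birgé, 1983; Birgé and Massart, 1993).

**Lemma 1.** *For every design, $R(\nu)\ge cH(\nu)$ and $R^*(\nu)\ge cH(\nu)$. Under Gaussian errors, least squares satisfies, for any $m$,*

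$$\mathbb E\|\widehat m-m\|_\nu^2\le3\inf_{f\in\mathcal M}\|f-m\|_\nu^2+C\sigma^2H(\nu).$$

*In particular, $R(\nu)\le CH(\nu)$.*

*Proof.* Write $H=H(\nu)>0$, and take a 4-regular set of size $N=e^H$ with separation $t$.

If $N\ge4$, choose $\sigma^2=32t^2/H$. All Kullback–Leibler divergences are then at most $H/4$. By Fano's inequality, any estimator errs by at least $t/2$ with probability at least $1/4$ at some member of the set. If $N<4$, use two members and let $\sigma$ be their distance; the minimax testing error is $\Phi(-1/2)>1/4$. Both lower bounds follow.

For the upper bound, fix $f_0\in\mathcal M$ and put

$$W(t)=\sup\{\langle\epsilon,f-f_0\rangle:\ f\in\mathcal M,\ \|f-f_0\|_\nu\le t\}.$$

By halving, this ball is covered by $e^{jH}$ sets of diameter at most $2^{1-j}t$. Dudley's inequality and Gaussian concentration give $\mathbb EW(t)^4\le C\sigma^4t^4H^2$. With $t_j=2^j\sigma\sqrt H$,

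$$Z:=\sup_f\Big\{2\langle\epsilon,f-f_0\rangle-\tfrac14\|f-f_0\|_\nu^2\Big\}\le2W(t_0)+\sum_{j\ge1}\Big(2W(t_j)-\frac{t_j^2}{16}\Big)_+ .$$

Since $(u-v)_+\le u^4/v^3$ for $u\ge0$ and $v>0$, we get $\mathbb EZ\le C\sigma^2H$. Finally, the definition of $\widehat m$ gives

$$\|\widehat m-m\|_\nu^2\le\|f_0-m\|_\nu^2+Z+\tfrac14\|\widehat m-f_0\|_\nu^2\le\tfrac32\|f_0-m\|_\nu^2+Z+\tfrac12\|\widehat m-m\|_\nu^2 .\qquad\blacksquare$$

The next lemma is the main step. Its counting scheme comes from Alon et al. (1997) and Mendelson and Vershynin (2003). Here each split must confine both parts to intervals that are short relative to their distance, with a loss that does not grow with the number of scales.

**Lemma 2.** *Let $\nu$ be supported on $k$ points, and fix $\eta$. Consider the $\eta$-cubes in the support whose weighted heights $\sqrt{\nu(x_j)}\,h_j$ are within a factor $136\sqrt k$ of each other. If all of them have size at most $s$, then every 8-regular set $A$ satisfies $\log|A|\le C_\eta s\log(2k)$.*

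*Proof.* Put $K=\lceil2/\eta\rceil\ge8$ and $\gamma=1/(16K^7)$.

*Step 1: splitting one coordinate.* Let $Z$ take finitely many integer values, with $\operatorname{Var}Z\ge4K^2$. We claim that there are integers $a,b$ and $\rho\ge1$ with $|b-a|\ge K\rho$ such that

$$p=\Pr(|Z-a|\le\rho)>0,\qquad q=\Pr(|Z-b|\le\rho)>0,\qquad p^\gamma+q^\gamma\ge1. \tag{6}$$

Let $\mu$ be an integer median, and put $T(u)=\Pr(|Z-\mu|>u)$. If $K^{3j}T(K^j)\le1$ for all $j\ge0$, then

$$\mathbb E(Z-\mu)^2\le1+\sum_{j\ge0}K^{2j+2}K^{-3j}<4K^2,$$

which is impossible. So the maximum of $K^{3j}T(K^j)$ exceeds 1 and is attained at some $j\ge1$. Put $\rho=K^{j-1}$ and $\tau=T(K\rho)>0$. Maximality gives

$$T(\rho)\le K^3\tau,\qquad T(K^2\rho)\le K^{-3}\tau .$$

After a reflection if necessary, $\Pr(K\rho<Z-\mu\le K^2\rho)\ge\tau/4$. Hence some $b=\mu+i\rho$ with $K\le i\le K^2$ has $q\ge\tau/(4K^2)$.

Choose $a=\mu-i\rho$, with $0\le i\le K^2$, so as to maximize $p$. Since $\Pr(-K^2\rho\le Z-\mu\le0)\ge1/2-K^{-3}$, we have $p\ge1/(4K^2)$. Comparison with $i=0$ gives $1-p\le K^3\tau\le4K^5q$. Therefore

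$$1-p^\gamma\le\gamma\log(1/p)\le\gamma(1-p)/p\le q\le q^\gamma ,$$

which proves (6).

*Step 2: rounding.* Map $f\in A$ to the vector $(\sqrt{\nu(x)}f(x))_x\in\mathbb R^k$. Translate one vector to the origin, rescale so that $t=(4K+1)\sqrt k$, and round to integers. The rounded vectors are at mutual distances at least $4K\sqrt k$. They lie in $[-L,L]^k$, where $L=34K\sqrt k$.

Let $B$ be a set of at least two rounded vectors, and let $Z,Z'$ be independent and uniform on $B$. Then

$$\sum_x\operatorname{Var}Z_x=\tfrac12\mathbb E\|Z-Z'\|^2\ge4K^2k .$$

So Step 1 applies to some coordinate.

*Step 3: counting patterns.* A *pattern* is a set $S$ of coordinates, possibly empty, with an unordered pair of integers $\{a_x,b_x\}$ for each $x\in S$, where $|b_x-a_x|\ge K$. A set $B$ *realizes* it if, for every choice of $c_x\in\{a_x,b_x\}$, some $z\in B$ satisfies $|z_x-c_x|\le|b_x-a_x|/K$ for all $x\in S$.

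Let $P(B)$ be the number of patterns realized by $B$. We show by induction that $P(B)\ge|B|^\gamma$. A singleton realizes the empty pattern. If $|B|\ge2$, take $x,a,b,\rho$ from Steps 1 and 2. Let $B_a$ and $B_b$ be the disjoint nonempty subsets on which $|z_x-a|\le\rho$ and $|z_x-b|\le\rho$.

A pattern realized by both subsets cannot involve $x$. Indeed, suppose it has a pair at $x$ with difference $h'$, and put $h=|b-a|$. The set $B_a$ comes near both members of that pair, so $(1-2/K)h'\le2h/K$. Both $B_a$ and $B_b$ come near the same member, so $(1-2/K)h\le2h'/K$. These inequalities are incompatible for $K\ge8$.

Each pattern realized by both subsets can thus be extended by the pair $\{a,b\}$ at $x$. The extensions are distinct. They are realized by $B$ but by neither subset. Hence

$$P(B)\ge P(B_a)+P(B_b)\ge(p^\gamma+q^\gamma)|B|^\gamma\ge|B|^\gamma .$$

*Step 4: conclusion.* In a realized pattern, $|b_x-a_x|\le2L+2|b_x-a_x|/K$. It follows that $K\le|b_x-a_x|\le4L$ and $|a_x|,|b_x|\le2L$. Moreover,

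$$|b_x-a_x|/K+1/2\le\eta|b_x-a_x| .$$

Undoing the rounding therefore yields an $\eta$-cube of $\mathcal M$ whose weighted heights are within a factor $4L/K=136\sqrt k$. So $|S|\le s$, and

$$|A|^\gamma\le\{1+k(4L+1)^2\}^s .\qquad\blacksquare$$

The following reduction samples points in proportion to their leverage, as in Langberg and Schulman (2010).

**Lemma 3.** *Suppose that $\bar H(M)\le a+b\log(2M)$ for all $M$, with $a\ge0$ and $b\ge1$. If $H(\nu)>0$, then*

$$H(\nu)\le2a+Cb\log\{2b\kappa(\nu)\}.$$

*Proof.* Write $H=H(\nu)$ and $\kappa=\kappa(\nu)$. Take a 4-regular set $A$ of size $e^H$ with separation $t$. Define $F$ by (4), with a centre in $A$ and radius $4t$. Then $S=\|F\|_\nu^2\le16\kappa t^2$.

Draw $X$ with probabilities $\nu(x)F(x)^2/S$. For distinct $f,g\in A$, the variable $S\{f(X)-g(X)\}^2/F(X)^2$ lies in $[0,4S]$ and has mean $\|f-g\|_\nu^2\ge t^2$. By Chernoff's inequality, the average of $M$ independent copies is within a factor 2 of its mean, except with probability at most $2e^{-M/(512\kappa)}$.

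For $M=\lceil1024\kappa H\rceil$, some sample works for all pairs. Then $A$ is 8-regular for a weight supported on at most $M$ points. Hence $H\le a+b\log(C\kappa H)$. We conclude with $b\log H\le H/2+b\log(2b)$. ∎

The next lemma turns leverage into stars. Related bounds appear in Foster et al. (2020) and, for total sensitivity, in Varadarajan and Xiao (2012).

**Lemma 4.** *Fix $f_0$ and $t$ in (4). Let $U$ be a set of support points with $F>0$, and put $\ell(U)=\sum_{x\in U}\ell(x)$. For each $\eta$, the set $U$ contains an $\eta$-star of size at least $\eta^2\ell(U)/5$, whose height at $x$ lies in $[F(x)/\sqrt2,F(x)]$.*

*Proof.* For $x\in U$, choose $f_x\in\mathcal M$ such that $g_x=f_x-f_0$ satisfies $\|g_x\|_\nu\le t$ and $|g_x(x)|\ge F(x)/\sqrt2$. Draw an arrow from $x$ to $y\ne x$ if $|g_x(y)|>\eta F(y)/\sqrt2$. The out-neighbours of any point have total $\ell$-weight at most $2/\eta^2$.

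Averaging with weights $\ell$ shows that every nonempty subset of $U$ has a point whose in-neighbours in that subset also weigh at most $2/\eta^2$. Select such a point, delete it and all its neighbours, and repeat. Each step removes weight at most $1+4/\eta^2\le5/\eta^2$.

No arrow joins two selected points. They therefore form an $\eta$-star, with $a_x=f_0(x)$ and $b_x=f_x(x)$. ∎

**Lemma 5.** *(a) Let $\nu$ be supported on an $\eta$-star of size $s$, with $\eta=1/(10\sqrt s)$. If the weighted heights are positive and within a factor 2 of each other, then $H(\nu)\ge\log s$.*

*(b) For each design $\nu$ with $\kappa(\nu)>0$, there is a design $\nu'$, with no more cells and no more observations, such that $H(\nu')\ge c\log\{2\kappa(\nu)\}$.*

*Proof.* (a) Rescale so that the weighted heights lie in $[1,2]$. The function matching $\{j\}$ is within distance $1/5$ of the vector it approximates. These $s$ functions are thus at mutual distances in $[\sqrt2-2/5,\,2\sqrt2+2/5]$, so they form a 4-regular set.

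(b) If $\kappa(\nu)\le8000$, take $\nu'=\nu$. Otherwise choose $f_0,t$ with $\kappa:=\sum_x\ell(x)\ge\kappa(\nu)/2$. Let $n$ be the number of observations, and put $U=\{x:F(x)^2\ge\kappa t^2/(2n)\}$. Then $\ell(U)\ge\kappa/2$.

Put $s=\lfloor\sqrt{\kappa/1000}\rfloor\ge2$ and $\eta=1/(10\sqrt s)$. Lemma 4 gives an $\eta$-star of size $s$ in $U$, with $\kappa t^2/(4n)\le h_j^2\le t^2$. Place $\lceil t^2/h_j^2\rceil$ observations at its $j$th point. This uses at most $8ns/\kappa\le n$ observations, and (a) applies. ∎

### 5.2 Proof of Theorem 1

The three combinatorial cases are exclusive and exhaustive. Two members of $\mathcal M$ differ at some point, so Lemma 1 gives $\Psi(k)\ge\psi(1)\ge c$.

*Type III.* Take $\eta$-cubes of size $k$, with $\eta\to0$. Choose the multiplicities and $\sigma$ so that $\sqrt{\nu(x_j)}\,h_j/\sigma\to2$ for every $j$. Put the uniform prior on the $2^k$ matching functions.

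The standardized cell means are sufficient. After a translation, their $2^k$ possible mean vectors converge to the points of $\{-1,1\}^k$. The Bayes risk is continuous in these finitely many vectors.

In the limiting problem, let $p$ be the posterior probability that a given coordinate equals 1. That coordinate contributes

$$\mathbb E\{4p(1-p)\}\ge2\,\mathbb E\min(p,1-p)=2\Phi(-1)>0.3 .$$

Hence $\Psi(k)\ge0.3k$. The cell means give the upper bound.

*Type II.* For some $\eta$, the $\eta$-cubes have bounded size. Lemma 2 gives

$$\bar H(M)=O(\log(2M)), \tag{7}$$

and Lemma 1 gives the upper bound. For the lower bound, take a star of size $k$ with $\eta=1/(10\sqrt k)$, and multiplicities nearly proportional to $h_j^{-2}$. Then apply Lemmas 5(a) and 1.

*Type I.* For some $\eta$, all $\eta$-stars have size at most some $s$. So do all $\eta$-cubes, and (7) holds. Lemma 4 gives $\kappa(\nu)\le5s/\eta^2$ for every $\nu$. By Lemma 3, $H(\nu)$ is bounded, and hence so is $R(\nu)$.

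In all three cases, Lemma 1 bounds the risk of least squares by $C\sigma^2R(\nu)$. ∎

### 5.3 Proof of Theorem 2

If $\mathcal M$ is rich in level cubes or level stars, the differences $b_j-a_j$ may be taken of the same sign and within a factor $1+\eta$ of each other. To see this, start from a much larger level configuration and use the pigeonhole principle.

*(i)* With such cubes, the type III argument works with one observation per cell. It gives $\psi(n)\ge0.3n$.

Suppose instead that, for some $\eta$, all level $\eta$-cubes have size at most $s$. In a design with at most $n$ observations, the cubes considered in Lemma 2 have heights within a factor $136n$. Each splits into at most $C\log(2n)$ level cubes, so its size is at most $Cs\log(2n)$. Lemmas 2 and 1 give $\psi(n)=O(\log^2(2n))$.

For sharpness, take $\mathcal X=\mathbb N^2$ and the functions

$$f_\phi(j,i)=2^{-j}\,\mathbf 1\{i=\phi(j)\},\qquad \phi:\mathbb N\to\mathbb N .$$

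A $(1/8)$-cube has at most one point in each row $j$, with height between $\frac45 2^{-j}$ and $\frac43 2^{-j}$. A level one therefore has at most two points.

Put $J=\lfloor\log_8n\rfloor$. Place $4^j$ observations at $(j,i)$ for $0\le j<J$ and $0\le i<2^J$, which makes at most $n$ in all. For words $\phi\in\{0,\dots,2^J-1\}^J$, the squared distance between the functions is twice the Hamming distance. At most $2^{J+J^2/2}$ words lie within Hamming distance $J/2$ of a given word. A greedy choice thus gives at least $2^{J^2/2-J}$ words at mutual Hamming distances in $[J/2,J]$. Hence $H(\nu)\ge c\log^2n$ for large $n$.

*(ii)* The relation $\psi(n)\asymp\log(2\kappa_n)$ follows from (7) and Lemmas 1, 3 and 5(b). If $\mathcal M$ is rich in level stars, Lemma 5(a) with unit weights gives $\psi(n)\ge c\log n$. The bound $\kappa_n\le n$ gives the matching upper bound.

Otherwise, for some $\eta$, all level $\eta$-stars have size at most $s$. Put $B=5s/\eta^2$. For $\lambda>0$, the star that Lemma 4 finds in $\{\lambda<F\le\sqrt2\lambda\}$ is level. Therefore

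$$\ell\big(\{\lambda<F\le\sqrt2\lambda\}\big)\le B. \tag{8}$$

For a design we have $F\le t$. The cells with $F\le t/\sqrt n$ have total leverage at most 1. The others are covered by $\lceil\log_2n\rceil$ sets of the form in (8). Thus $\kappa_n\le1+B\lceil\log_2n\rceil$. ∎

### 5.4 Proof of Theorem 3

*(i)* The cell means give the upper bounds. Since $\Psi^*(k)\ge\psi^*(k)$, it suffices to prove $\psi^*(n)\ge cn$. By Lemma 1, we may assume $n\ge2$.

Take level stars of size $n$ with nearly equal differences, as in Section 5.3, and one observation per cell. After a translation and a common rescaling, the functions matching the singletons converge to the unit vectors $e_1,\dots,e_n$ as $\eta\to0$.

Let $\epsilon_i=\zeta_i+Z_i/\sqrt n$, with all variables independent. Here $Z_i$ is standard normal, and $\zeta_i$ equals $1$ or $-1$ with probability $1/(2n)$ each and is 0 otherwise. The variance is $\sigma^2=2/n$.

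First let the mean vector be exactly $e_J$, with $J$ uniform. Consider the event that exactly one $\zeta_i$ is nonzero, that it equals 1, and that its index $J'$ differs from $J$. Its probability is

$$\frac{n-1}{2n}\Big(1-\frac1n\Big)^{n-1}\ge\frac1{4e}.$$

On this event the data depend on $(J,J')$ only through the unordered pair. So any guess of $J$ is wrong with probability at least $1/(8e)$.

Because of the Gaussian component, the laws of the data converge in total variation as $\eta\to0$. For small $\eta$, any guess is therefore wrong with probability at least $1/30$, while the $n$ functions are at mutual distances at least 1. Every estimator thus has expected error at least $1/60$ at one of them. This gives $R^*(\nu)\ge n/7200$.

*(ii)* By Lemma 1, it suffices to prove $R^*(\nu)=O(H)$, where $H=H(\nu)\ge\log2$. The proof of (8) used only the absence of large level stars. Summing (8) over levels gives, for every centre and radius $t$,

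$$\#\{i:F(x_i)>\lambda\}\le2Bt^2/\lambda^2 . \tag{9}$$

Rescale so that $\sigma=1$, and regard $\mathcal M$ as a subset of $\mathbb R^n$. We descend through successively finer nets, as in Neykov (2023), using partly truncated comparisons. For $j\ge0$, put

$$t_j=10^4\,2^j\sqrt H,\qquad y_j=12H+2j,\qquad \lambda_j=\frac{t_j}{2000\sqrt{y_j}}\ge1,\qquad v_j=45\lambda_j^2t_j^2 .$$

Let $T_j$ be a maximal $t_j/8$-separated subset of $\mathcal M$. By halving, at most $e^{6H}$ of its points lie within $3t_j$ of $m$.

*Comparisons.* For $f,g\in T_j$, put $u=g-f$ and $Z_i=u_i(Y_i-f_i)$. Let $\varphi_j$ be truncation at $\pm\sqrt{v_j/y_j}$, and define

$$S_j(f,g)=\sum_{|u_i|\le\lambda_j}\varphi_j(Z_i)+\sum_{|u_i|>\lambda_j}Z_i .$$

Let $E_j$ be the event that $|S_j(f,g)-\langle u,m-f\rangle|\le t_j^2/32$ for all $f,g\in T_j$ within $3t_j$ of $m$. We bound its failure probability by treating the two sums separately.

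Over the indices of the first sum,

$$\sum\mathbb EZ_i^2\le\|u\|^2+\lambda_j^2\|m-f\|^2\le v_j .$$

Truncation therefore changes the mean of this sum by at most $\sqrt{v_jy_j}$. By Bernstein's inequality, the sum differs from $\sum\mathbb EZ_i$ by at most $4\sqrt{v_jy_j}\le t_j^2/64$, except with probability $2e^{-y_j}$. A union bound over the pairs gives failure probability at most $2e^{-2j}$.

For all the pairs, the indices of the second sum lie in the fixed set $I=\{i:F(x_i)>\lambda_j/2\}$, where $F$ has centre $m$ and radius $3t_j$. By (9), $|I|\le CBy_j$. The second sum differs from its mean by at most $6t_j(\sum_{i\in I}\epsilon_i^2)^{1/2}$. By Markov's inequality, this exceeds $t_j^2/64$ with probability at most $CBy_j/t_j^2$. Altogether,

$$\Pr(E_j^c)\le C(1+B)(1+j)4^{-j}. \tag{10}$$

*The estimator.* Choose $J\ge1$ with $t_J\ge n$. Let $c_J$ be a point of $T_0$ nearest to $Y$. For $j=J,\dots,1$, let $G_j$ be the finite nonempty set of points of $T_j$ within $2t_j$ of $c_j$. Let $c_{j-1}$ minimize over $f\in G_j$ the criterion

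$$\max_{g\in G_j}\{2S_j(f,g)-\|g-f\|^2\}.$$

The estimator is $c_0$. We always have $\|c_0-c_j\|\le4t_j$.

Suppose that $\|c_j-m\|\le t_j$ and that $E_j$ holds. Then the criterion is within $t_j^2/16$ of $\|m-f\|^2-\min_{g\in G_j}\|m-g\|^2$. Also, $G_j$ has a point within $t_j/8$ of $m$. Hence

$$\|c_{j-1}-m\|^2\le t_j^2/64+t_j^2/8\le t_{j-1}^2 .$$

Consequently, when $\|c_J-m\|\le t_J$, the final error is at most $t_0$ if no $E_j$ fails. It is at most $5t_j$ if $j$ is the largest failing index.

We always have $\|c_J-m\|\le2\|\epsilon\|+t_0$. So if $\|c_J-m\|>t_J$, then $\|\epsilon\|>t_J/4$ and the final error is at most $20\|\epsilon\|$. This case contributes at most $80n/t_J\le80$ to the expectation. By (10),

$$\mathbb E\|c_0-m\|\le t_0+80+5\sum_{j\ge1}t_j\Pr(E_j^c)\le C(1+B)\sqrt H .$$

This proves (ii). The last assertion of the theorem follows from Theorem 1. ∎

### 5.5 Proof of Theorem 4

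We first show that, for $\mathcal M_\Pi$,

$$\bar H(M)\le D\log33+CV\log(2M). \tag{11}$$

Let $A$ be 8-regular for a weight supported on $M$ points, scaled so that $t=1$. Absorb $\sqrt\nu$ into each $r$, which does not increase the pseudo-dimension of the ratios. Then $A\subset\mathbb R^M$. Each $r$ defines a subspace $L_r=\{r\omega\}$ of dimension at most $D$.

Fix $f_0\in A$. Cover each interval $[f_0(x)-8,f_0(x)+8]$ by at most $65\sqrt M$ closed intervals of length $1/(4\sqrt M)$. Their products are boxes of diameter $1/4$ that cover $A$.

The space $L_r$ meets a box $\prod_x[l_x,u_x]$ exactly when, in each block, the intervals $[l_x/r(x),u_x/r(x)]$ have a common point. Equivalently,

$$l_x\le u_z\,r(x)/r(z)\quad\text{for all }x,z\text{ in the same block}.$$

Over all the boxes there are at most $CM^3$ such inequalities. Each is either independent of $r$ or compares a ratio with a fixed number. Apply Sauer's lemma to each direction of comparison. It shows that $\mathcal R$ splits into at most $(CM)^{6V}$ groups, within which the spaces $L_r$ meet the same boxes.

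All members of $A$ arising from one group lie within $1/4$ of a single space $L_r$. Their projections onto it are $1/2$-separated and lie in a ball of radius 8. By comparing volumes, there are at most $33^D$ of them. This proves (11). Taking $D=1$ and using Theorem 1 shows that $\mathcal M_1$ is not of type III.

Now take a design $\nu$ with at most $k$ cells and $n$ observations. Let $\kappa'$ be the largest total leverage of $\mathcal M_1$ over the restrictions of $\nu$ to the blocks. On each block, every member of $\mathcal M_\Pi$ coincides with a member of $\mathcal M_1$. So the total leverage of $\mathcal M_\Pi$ is at most $D\kappa'$. By Lemma 3 and (11),

$$H(\nu)\le CD+CV\log(2VD\kappa')\le C_V\{D+\log(2\kappa')\}.$$

Lemmas 5(b) and 1, applied to $\mathcal M_1$, give $\log(2\kappa')\le C\min\{\Psi_1(k),\psi_1(n)\}$. The upper bounds and (5) now follow from Lemma 1.

For the lower bounds, note first that $\mathcal M_1\subset\mathcal M_\Pi$. Also, with one observation in each of $D$ blocks, the model is all of $\mathbb R^D$, whose minimax risk is $D\sigma^2$. ∎

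### 5.6 Proof of Theorem 5

By Theorem 4, neither model is of type III.

*The log-linear model.* As $p\to\infty$, the function $\{(x/j)e^{1-x/j}\}^p$ tends pointwise to the indicator of $\{j\}$. Together with the zero function, this shows that $\mathcal G$ is rich in level stars. Theorems 1–3 give its row of the table.

*The logistic model: lower bound.* Use one observation at each of $1,\dots,n$, with $f_0=0$ and $t=1$. The step function $(n-j+1)^{-1/2}\mathbf 1\{x\ge j\}$ is a limit of members of $\mathcal L$ of norm 1. Hence $\ell(j)\ge1/(n-j+1)$ and $\kappa_n\ge\log n$.

By Theorem 2, $\psi(n)$ is at least of order $\log\log n$. Since $\Psi\ge\psi$, the model is of type II. By Theorems 2 and 3, it remains to show that $\mathcal L$ is not rich in level stars.

*The logistic model: no large level stars.* Suppose there is a level $(1/1000)$-star on points $x_1<\dots<x_{61}$. Let $f_0$ match the empty set and $f_j$ match $\{j\}$. For some $\lambda>0$,

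$$\lambda\le|f_j(x_j)-f_0(x_j)|\le3\lambda,\qquad |f_j(x_i)-f_0(x_i)|\le\lambda/100\quad(i\ne j).$$

All these curves are monotone. So $|f_0(x_{j+1})-f_0(x_{j-1})|\ge\lambda/2$ for $1<j<61$. In particular $f_0\ne0$, and by symmetry we may assume $f_0>0$.

Discard the 24 points where $f_0$ is smallest. At the other 37 points we have $f_0\ge6\lambda$, and hence $f_0/2\le f_j\le2f_0$.

Use the variable $z=1/f_0(x)$, with $x$ real. It ranges over a half-line $(A_0,\infty)$, on which $1/f_j=A_j+B_j(z-A_0)^{\gamma_j}$ for some constants. Put

$$W_j(z)=\frac2\lambda\Big(\frac1{f_j}-z\Big).$$

Then $W_j''$ is monotone and does not change sign. At the remaining points,

$$|W_j(z_j)|\ge z_j^2,\qquad |W_j(z_i)|\le0.04\,z_i^2\quad(i\ne j). \tag{12}$$

Among 37 distinct positive numbers there are seven, relabelled $z_1<\dots<z_7$, such that either $z_7\le2z_1$ or $z_{i+1}\ge2z_i$ for all $i$.

Suppose first that $z_7\le2z_1$, and put $\delta_i=z_{i+1}-z_i$. For $j=3,5$, change the sign of $W_j$ if necessary to make it concave. By (12), $|W_j(z_i)|\le0.16z_1^2$ for $i\ne j$. Concavity then forces $W_j(z_j)\ge z_1^2$.

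If $\delta_4\ge\delta_3$, concavity on $[z_3,z_5]$ gives $W_3(z_4)\ge0.42z_1^2$. If $\delta_3\ge\delta_4$, it gives $W_5(z_4)\ge0.42z_1^2$. Both are impossible.

Suppose next that $z_{i+1}\ge2z_i$ for all $i$. For three of the nodes $p<q<r$, the second divided difference of $W_4$ is

$$[p,q,r]=\frac{W_4(p)}{(q-p)(r-p)}-\frac{W_4(q)}{(q-p)(r-q)}+\frac{W_4(r)}{(r-p)(r-q)} .$$

The denominators are at least $3p^2$, $q^2/2$ and $3r^2/8$, and the last is at most $r^2$. By (12),

$$\big|[z_1,z_2,z_3]\big|\le0.2,\qquad \big|[z_5,z_6,z_7]\big|\le0.2,\qquad \big|[z_2,z_3,z_4]\big|\ge0.9 .$$

Since $W_4''$ is monotone, the third of these divided differences lies between the first two. This contradiction completes the proof. ∎
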